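# Two-Sided Perturbation Theory of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem (TRS) is a basic model in nonlinear optimization and regularization. Its condition numbers, due to Feng and Wu, describe infinitesimal perturbations of instances in the easy case. We treat all instances and perturbations of any size. First, we determine exactly how large a perturbation must be to produce the hard case. Second, we find the largest perturbed Lagrange multiplier and, below an explicit threshold, the smallest. Third, we determine the worst-case change of the solution up to universal constants. In particular, below the same threshold, four times the first-order bound is a valid bound with no remainder term, and neither the factor nor the threshold can be improved. Finally, we give leading-order expansions in the hard case. Exact examples demonstrate the sharpness of the results.

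## 1. Introduction

We study the sensitivity of the trust-region subproblem
$$
\min_{x\in\mathcal B}\Big\{f(x)=\tfrac12x^TAx+g^Tx\Big\},\qquad \mathcal B=\{x\in\mathbb R^n:\|x\|\le\Delta\},\tag{1.1}
$$
with $A$ symmetric, $g\ne0$, $\Delta>0$ and $n\ge2$. This problem defines the step of a trust-region method and includes norm-constrained least squares [3]. Its global solutions have a classical description.

**Theorem 1.1** [3, 9]. *A vector $x_*\in\mathcal B$ solves (1.1) if and only if there is $\lambda_*\ge0$ such that*
$$
A_*:=A+\lambda_*I\succeq0,\qquad A_*x_*=-g,\qquad \lambda_*(\Delta-\|x_*\|)=0 .
$$

Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_n$. Let the columns of $U$ be an orthonormal basis of the eigenspace of $\alpha_n$. As in [6], we distinguish two cases.

**Easy case:** $\lambda_*>-\alpha_n$. The solution is unique.

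**Hard case:** $\lambda_*=-\alpha_n$. In terms of the ellipsoids $K(\lambda)=(A+\lambda I)\mathcal B$, Theorem 1.1 shows that this occurs exactly when
$$
\alpha_n\le0\quad\text{and}\quad g\in K(-\alpha_n).\tag{1.2}
$$

The *perturbed problem* has data $(A+E,\,g+e)$, with $E$ symmetric, and the same radius. We write $\tilde x$ for any of its solutions and $\tilde\lambda$ for its multiplier. We allow $g+e=0$, for which Theorem 1.1 and (1.2) remain valid.

The closest earlier work is that of Feng and Wu [6]. Let $\Gamma$ be the gap between $\alpha_n$ and the next distinct eigenvalue, and put $L=\|(A-\alpha_nI)^\dagger g\|$. By [6, Theorem 2.3], the easy case persists if $\max\{\|E\|,\|e\|\}<\max\{\eta_1,\eta_2\}$, where
$$
\eta_1=\tfrac12\min\Big\{\frac{\Gamma(L-\Delta)}{\frac32L+1+\|U^Tg\|/\Gamma},\,\Gamma\Big\},\qquad
\eta_2=\tfrac12\min\Big\{\frac{\Gamma\|U^Tg\|}{4\|g\|+\Gamma},\,\frac{\|U^Tg\|}{2\Delta},\,\Gamma\Big\}.
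$$
It also persists if $\|E\|<\alpha_n$. In the easy case with $\lambda_*>0$, they compute the derivatives of $\lambda_*$ and $x_*$ [6, Theorems 3.4 and 3.7] and obtain
$$
\frac{\|\tilde x-x_*\|}{\Delta}\le s(x_*)\Big(\frac{\|E\|}{\|A_*\|}+\frac{\|e\|}{\|g\|}\Big)+\text{second-order terms}.\tag{1.3}
$$
By [6, Theorem 3.9], the condition number is $s(x_*)=\|A_*\|/\mu$, where
$$
\mu=\min\{w^TA_*w:\ \|w\|=1,\ w^Tx_*=0\}.\tag{1.4}
$$
The remainder in (1.3) is not estimated, and the hard case is left open there.

Other work concerns continuity and local exponents. Lee, Tam and Yen [8] studied semicontinuity under changes of the data. Jiang and Li [7] proved error bounds of order $1/2$, or $1/4$ in a degenerate case. For ball-constrained least squares, which is convex, Wang and Hu [10] proved that the solution map is locally upper Hölder continuous with exponent $1/3$. In [11] they computed graphical derivatives and coderivatives of the KKT map of (1.1). To our knowledge, no earlier result gives matching upper and lower bounds with constants independent of the instance.

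We make four contributions.

1. We replace $\max\{\eta_1,\eta_2\}$ by the exact radius of the easy case (Theorem 2.2).
2. We find the extreme values of $\tilde\lambda$ when $\Delta\|E\|+\|e\|$ is below an explicit distance $d$. The formula for the maximum holds for perturbations of any size (Theorem 3.2).
3. We determine the largest value of $\|\tilde x-x_*\|$ up to universal constants, for every instance and every perturbation size (Theorem 3.5, the main result). When $\Delta\|E\|+\|e\|<d$, the remainder in (1.3) can be deleted at the cost of a sharp factor $4$.
4. We extend the directional analysis of [6] to the hard case (Theorem 3.6).

Section 2 treats the radius of the easy case, and Section 3 the multiplier and the solution. Section 4 contains examples, and Section 5 concludes.

Norms are Euclidean or spectral, and $\dagger$ denotes the Moore–Penrose inverse. In Sections 2 and 3, coordinates refer to the eigenbasis, so that $y_i=u_i^Ty$. We put
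$$
\lambda_0=\max\{0,-\alpha_n\},\qquad d=\operatorname{dist}(g,K(\lambda_0)),\qquad d_H=\operatorname{dist}(g,K(-\alpha_n)).
$$
The sets $K(\lambda)$ are symmetric about the origin and increase with $\lambda\ge-\alpha_n$. Thus $d\le d_H$, with equality if $\alpha_n\le0$.

## 2. Exactly When the Perturbed TRS Stays in the Easy Case

Call $(E,e)$ a *hard perturbation* if the perturbed problem is in the hard case. We seek
$$
\rho=\inf\{\max\{\|E\|,\|e\|\}:(E,e)\text{ is hard}\},
$$
an analogue of the distance to ill-posedness [5].

The first lemma shows that shifted rank-one matrices $E$ suffice. Its construction is a simple instance of extremal norm-preserving completion; compare [4]. For $z\in\mathbb R^n$, write
$$
\xi(z)=\lambda_{\min}(A+zz^T),\qquad G(z)=A+zz^T-\xi(z)I .
$$

**Lemma 2.1.** *Let $a,b>0$.*

(i) *If $\|z\|^2\le2a$, $\xi(z)\le a$, $x\in\mathcal B$ and $\|g+G(z)x\|<b$, then there is a hard perturbation with $\|E\|\le a$ and $\|e\|<b$.*

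(ii) *If there is a hard perturbation with $\|E\|<a$ and $\|e\|<b$, then there are $z$ and $x\in\mathcal B$ with $\|z\|^2<2a$, $\xi(z)<a$ and $\|g+G(z)x\|<b$.*

*Proof.* (i) Take $E=zz^T-aI$ and $e=-g-G(z)x$, and apply (1.2).

(ii) Choose $a'\in(\|E\|,a)$, and put $R=E+a'I$ and $\xi_0=\lambda_{\min}(A+R)$. Then $0\prec R\prec2aI$, so $\xi_0>\alpha_n$. By (1.2),
$$
\xi_0\le a'<a,\qquad g+e\in(A+R-\xi_0I)\mathcal B .
$$
If $g+e=0$, take $z=x=0$. Otherwise, for $\zeta\in[\alpha_n,\xi_0]$ define
$$
x_\zeta=-(A+R-\zeta I)^\dagger(g+e),\qquad z_\zeta=\frac{Rx_\zeta}{\sqrt{x_\zeta^TRx_\zeta}} .
$$
The inclusion above shows that $x_\zeta$ is nonzero, lies in $\mathcal B$, and is continuous in $\zeta$, also at $\xi_0$.

We have $z_\zeta z_\zeta^Tx_\zeta=Rx_\zeta$, and the Cauchy–Schwarz inequality gives $z_\zeta z_\zeta^T\preceq R$. Hence $\|z_\zeta\|^2<2a$, and $\zeta\mapsto\xi(z_\zeta)$ maps $[\alpha_n,\xi_0]$ continuously into itself. At a fixed point,
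$$
G(z_\zeta)x_\zeta=(A+R-\zeta I)x_\zeta=-(g+e).\qquad\square
$$

For $a>\max\{0,\alpha_n\}$ we now define a number $F(a)$. If $\alpha_{n-1}=\alpha_n$, let
$$
F(a)=\max\{0,\ \operatorname{dist}(g,K(a-\alpha_n))-a\Delta\}.\tag{2.1}
$$
If $\alpha_{n-1}>\alpha_n$, take $\alpha_n<\xi<\min\{\alpha_{n-1},a\}$ and $\theta\in\mathbb R$, and put $c_i=\alpha_i-\xi$. Consider the following problem in $y_n$ and $(Y_i,V_i,W_i)_{i<n}$:
$$
\begin{aligned}
\Phi(a,\xi,\theta)=\inf\ \ &(g_n+c_ny_n)^2+\sum_{i<n}\big(|g_i|-c_i\sqrt{Y_i}\big)^2\\
\text{s.t.}\ \ &Y_i,V_i\ge0,\quad W_i^2\le Y_iV_i\quad(i<n),\\
&(y_n-\theta)^2+\sum_{i<n}(Y_i-2\theta W_i+\theta^2V_i)\le\Delta^2,\\
&c_ny_n+\sum_{i<n}c_iW_i=0,\\
&c_n(c_n+2a)+\sum_{i<n}c_i(c_i+2a)V_i\le0 .
\end{aligned}\tag{2.2}
$$
This program is convex, because $c_i>0$ for $i<n$. With $\inf\emptyset=\infty$, set
$$
F(a)=\inf_{\xi,\theta}\sqrt{\Phi(a,\xi,\theta)}.
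$$
The use of squared coordinates follows the hidden-convexity idea of Ben-Tal and Teboulle [1].

**Theorem 2.2.** *Let $a>\max\{0,\alpha_n\}$ and $b>0$.*

(i) *If $b\le F(a)$, no perturbation with $\|E\|<a$ and $\|e\|<b$ is hard.*

(ii) *If $b>F(a)$, some perturbation with $\|E\|\le a$ and $\|e\|<b$ is hard.*

*Moreover,*
$$
\rho=\inf\{a>\max\{0,\alpha_n\}:F(a)<a\},\tag{2.3}
$$
$$
\max\Big\{\alpha_n,\frac{d_H}{1+2\Delta}\Big\}\le\rho\le\max\{\alpha_n,d_H\}.\tag{2.4}
$$

*Proof.* **Multiple smallest eigenvalue.** Here $\xi(z)=\alpha_n<a$ for every $z$, and
$$
G(z)x=(A+(a-\alpha_n)I)x+w,\qquad w=(zz^T-aI)x.
$$
If $\|z\|^2\le2a$, then $\|w\|\le a\|x\|$. Every such $w$ occurs. Indeed, $p=w+ax$ satisfies $\|p\|^2\le2a\,p^Tx$, so we can take $z=p/\sqrt{p^Tx}$, or $z=0$ if $p=0$. Therefore
$$
\min_{\|z\|^2\le2a}\|g+G(z)x\|=\max\{0,\ \|g+(A+(a-\alpha_n)I)x\|-a\|x\|\}.
$$
The minimum over $x\in\mathcal B$ equals (2.1), because the distance in (2.1), if positive, is attained with $\|x\|=\Delta$. Lemma 2.1 gives (i) and (ii).

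**Simple smallest eigenvalue.** Put $C=A-\xi I$. We claim that $\Phi(a,\xi,\theta)$ is the infimum of $\|g+Cy\|^2$ over pairs $(y,v)$ satisfying
$$
v_n=1,\qquad\|y-\theta v\|\le\Delta,\qquad v^TCy=0,\qquad\|Cv\|^2+2a\,v^TCv\le0.\tag{2.5}
$$
Given such a pair, $(Y_i,V_i,W_i)=(y_i^2,v_i^2,y_iv_i)$ is feasible in (2.2), with no larger objective value. Conversely, given a feasible point of (2.2), choose $y_i=\pm\sqrt{Y_i}$ with $g_iy_i\le0$. Put $v_i=W_i/y_i$, or $v_i=0$ if $y_i=0$. Then $y_iv_i=W_i$ and $v_i^2\le V_i$, so (2.5) holds with the same objective value. This proves the claim.

Suppose a hard perturbation has $\|E\|<a$ and $\|e\|<b$, and take $z,x$ from Lemma 2.1(ii). The three inequalities there are strict, so we may assume $z_{n-1}z_n\ne0$. Then $\xi=\xi(z)$ lies strictly between $\alpha_n$ and $\alpha_{n-1}$.

Let $G(z)v=0$ with $v\ne0$. Since $Cv=-(z^Tv)z$ and $C$ is nonsingular,
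$$
v^TCv=-(z^Tv)^2<0,\qquad\|Cv\|^2\le-2a\,v^TCv .
$$
Hence $v_n\ne0$, and we normalize $v_n=1$. Put $\theta=-z^Tx/z^Tv$ and $y=x+\theta v$. Then $Cy=G(z)x$, so (2.5) holds and $F(a)<b$. This proves (i).

If $F(a)<b$, take $\xi,\theta,y,v$ satisfying (2.5) and $\|g+Cy\|<b$. Then $v^TCv<0$, and $z=Cv/\sqrt{-v^TCv}$ satisfies
$$
\|z\|^2\le2a,\qquad(C+zz^T)v=0,\qquad z^Ty=0 .
$$
The matrix $C+zz^T\succeq C$ has $n-1$ positive eigenvalues. Thus $\xi(z)=\xi<a$ and $G(z)(y-\theta v)=Cy$. Lemma 2.1(i) gives (ii).

**The radius.** For a hard perturbation, Weyl's inequality and (1.2) give $\|E\|\ge\alpha_n$. They also give
$$
g+e=(A-\alpha_nI+E+\kappa I)x\qquad\text{for some }x\in\mathcal B,\ |\kappa|\le\|E\|.
$$
So $d_H\le\|e\|+2\Delta\|E\|$, which proves the lower bound in (2.4). For the upper bound, take $E=-\max\{0,\alpha_n\}I$ and move $g$ to its nearest point in $K(-\alpha_n)$.

Finally, $F(a)<a$ implies $\rho\le a$ by (ii). If $a>\rho$, then $a>\max\{0,\alpha_n\}$, and (i) implies $F(a)<a$. This proves (2.3). $\square$

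**Remark 2.1.** Even the lower bound in (2.4) contains [6, Theorem 2.3]. We have $d_H\ge\|U^Tg\|$ and $d_H\ge\Gamma(L-\Delta)$, so
$$
\eta_2\le\frac{\|U^Tg\|}{\max\{2,4\Delta\}}\le\frac{d_H}{1+2\Delta}.
$$
If $\eta_1>0$, then $L>\Delta$ and $\eta_1\le\Gamma(L-\Delta)/(3L+2)<d_H/(1+2\Delta)$. The gain can be arbitrarily large (Example 1).

## 3. Finite Perturbation Theory for the Multiplier $\lambda_*$ and the Solution $x_*$

For $\delta>0$, we consider all perturbations in
$$
\mathcal P(\delta)=\{(E,e):\ \Delta\|E\|+\|e\|\le\delta\}.
$$
Fix a solution $x_*$, with coordinates $x_i$. Put $\sigma_i=\alpha_i+\lambda_*$ and $\sigma=\sigma_n$, so that $0\le\sigma\le\mu$. For $t>0$ let
$$
S(t)=\Delta^2-\|(A_*+tI)^{-1}g\|^2=\Delta^2-\|x_*\|^2+\sum_ix_i^2\,\frac{t(2\sigma_i+t)}{(\sigma_i+t)^2}.\tag{3.1}
$$
This function is positive and increasing. Hence the secular equation
$$
\|(A_*+tI)^{-1}g\|^2+\frac{\delta^2}{t^2}=\Delta^2,\qquad\text{that is,}\qquad t^2S(t)=\delta^2,\tag{3.2}
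$$
has a unique root $t_\delta>0$, and $t_\delta\to0$ as $\delta\to0$.

### 3.1. The multiplier

For $\lambda\ge\lambda_0$ and $b\in\mathbb R$, define
$$
\psi(\lambda)=\min_{\|v\|=1}\{\Delta\|(A+\lambda I)v\|-g^Tv\},\qquad
\Lambda(b)=\min\{\lambda\ge\lambda_0:\psi(\lambda)\ge b\}.
$$
The support function of $K(\lambda)$ is $\Delta\|(A+\lambda I)v\|$. So $\psi(\lambda)=-\operatorname{dist}(g,K(\lambda))$ when $g\notin K(\lambda)$. For $b\ge0$, the inequality $\psi(\lambda)\ge b$ says that $K(\lambda)$ contains the closed ball of radius $b$ about $g$.

**Lemma 3.1.** *The function $\psi$ is continuous, strictly increasing and unbounded, and $\lambda_*=\Lambda(0)$. This also holds if $g=0$ or $n=1$.*

*Proof.* For a unit vector $v$, the quantity $\|(A+\lambda I)v\|$ increases strictly for $\lambda\ge\lambda_0$ and is at least $\lambda+\alpha_n$. Compactness of the sphere gives the first assertions.

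Clearly $g\in K(\lambda_*)$. If $\lambda_0\le\lambda<\lambda_*$, then $\|x_*\|=\Delta$ and $\|A_*^{-1}(A+\lambda I)\|<1$. Hence $g\notin K(\lambda)$. $\square$

**Theorem 3.2.** *As $(E,e)$ ranges over $\mathcal P(\delta)$, the following hold.*

(i) $\max\tilde\lambda=\Lambda(\delta)\le\lambda_*+\sqrt2\,t_\delta$. *In the hard case, also $\Lambda(\delta)\ge\lambda_*+t_\delta$.*

(ii) *If $\delta<d$, then $\min\tilde\lambda=\Lambda(-\delta)>\lambda_0$.*

(iii) *If $\delta\ge d$, then $\max\{0,\lambda_0-\delta/\Delta\}\le\inf\tilde\lambda\le\max\{0,\lambda_0-(\delta-d)/\Delta\}$.*

*Proof.* Let $\tilde\psi$ be the function belonging to the perturbed problem. Where both are defined, $|\tilde\psi-\psi|\le\delta$.

(i) Let $\lambda=\Lambda(\delta)$. Testing with $v=\pm u_n$ gives $\Delta(\lambda+\alpha_n)\ge\delta$, so $A+E+\lambda I\succeq0$. Since $\tilde\psi(\lambda)\ge0$, Lemma 3.1 gives $\tilde\lambda\le\lambda$.

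If $\lambda=\lambda_0$, the zero perturbation gives equality. Otherwise $\psi(\lambda)=\delta$. Take $E=0$ and $e=\delta v$, where $v$ attains this minimum. Then $\tilde\psi(\lambda)\le0$, so $\tilde\lambda\ge\lambda$.

Next put $t=\sqrt2\,t_\delta$ and $M=A_*+tI$. Then $\delta^2/t^2\le S(t)/2$. From $4\sigma_it\le(\sigma_i+t)^2$ and (3.1),
$$
t^2\|M^{-2}g\|^2=\sum_i\frac{x_i^2\sigma_i^2t^2}{(\sigma_i+t)^4}\le\frac14\sum_i\frac{x_i^2\sigma_it}{(\sigma_i+t)^2}\le\frac{S(t)}8 .
$$
For every $\|e\|\le\delta$ it follows that
$$
\|M^{-1}(g+e)\|^2\le\Delta^2-S(t)+2\delta\|M^{-2}g\|+\delta^2/t^2\le\Delta^2 .
$$
Thus $\psi(\lambda_*+t)\ge\delta$, which is the upper estimate. In the hard case, (3.2) shows that $E=0$, $e=\delta u_n$ gives $\tilde\lambda=\lambda_*+t_\delta$.

(ii) Since $\psi(\lambda_0)=-d<-\delta$, we have $\Lambda(-\delta)>\lambda_0$. At $\lambda=\max\{\tilde\lambda,\lambda_0\}$ we have $\tilde\psi(\lambda)\ge0$, hence $\psi(\lambda)\ge-\delta$. So $\lambda\ge\Lambda(-\delta)>\lambda_0$, and therefore $\lambda=\tilde\lambda$. Equality is attained with $E=0$ by moving $g$ to its nearest point in $K(\Lambda(-\delta))$.

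(iii) The lower bound follows from Weyl's inequality. For the upper bound, move $g$ to its nearest point in $K(\lambda_0)$ and take $E=\min\{\lambda_0,(\delta-d)/\Delta\}I$. $\square$

### 3.2. The solution

The worst-case change of the solution is
$$
\omega(\delta)=\sup\{\|\tilde x-x_*\|:\ (E,e)\in\mathcal P(\delta),\ \tilde x\text{ a perturbed solution}\}.
$$
Two lemmas precede the main theorem. The first begins with the standard comparison of objective values; see [2, Chapter 4].

**Lemma 3.3.** *We have $\omega(\delta)\le3\delta/t_\delta$. If $\sigma>0$, then $\omega(\delta)\le2\delta/\sigma$, and this bound also holds for $g=0$.*

*Proof.* Let $h=\tilde x-x_*$ and $r=\|h\|$. By Theorem 1.1,
$$
f(\tilde x)-f(x_*)=\tfrac12h^TA_*h+\tfrac12\lambda_*(\|x_*\|^2-\|\tilde x\|^2)\ge\tfrac12h^TA_*h .
$$
Optimality of $\tilde x$ gives
$$
f(\tilde x)-f(x_*)\le-h^T\big(E(x_*+\tilde x)/2+e\big)\le\delta r.
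$$
Hence $h^TA_*h\le2\delta r$, which proves the second bound.

Let $t=t_\delta$, $R=\delta/t$ and $p=(t\,x_*^T(A_*+tI)^{-1}x_*)^{1/2}$. By (3.1) and (3.2),
$$
\Delta^2-\|x_*\|^2+p^2\le R^2.
$$
The Cauchy–Schwarz inequality gives
$$
|x_*^Th|^2\le\frac{p^2}{t}\,h^T(A_*+tI)h\le p^2(2Rr+r^2)\le p^2(r+R)^2 .
$$
Since $\|x_*+h\|\le\Delta$ and $p\le R$, we obtain
$$
r^2\le R^2-p^2+2p(r+R)\le2R(r+R).
$$
Thus $r\le(1+\sqrt3)R\le 3R$. $\square$

The second lemma compares the curvature along a chord of the sphere with the tangential curvature at its endpoints. Put $N=A-\alpha_nI$, $\Pi=I-u_nu_n^T$, and
$$
\nu(y)=\min\{w^TNw:\ \|w\|=1,\ w^Ty=0\}.
$$
Note that $\mu=\sigma+\nu(x_*)$.

**Lemma 3.4.** *Suppose that $\alpha_n$ is simple. Let $x\ne y$ be any vectors of norm $\Delta$, and put $h=y-x$ and $\beta=h^TNh/\|h\|^2$.*

(a) *If $x_n>0$ and $y_n\ge0$, then $\nu(x)\le4\beta$.*

(b) *In all cases, $\nu(x)\le2\nu(y)+8\beta$.*

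(c) *If $\kappa>0$ and $\Pi(N+\kappa I)y\notin N\mathcal B$, then $\nu(y)\le2\kappa$.*

*Proof.* Let $r=\|h\|$, so that $y^Th=-x^Th=r^2/2$.

(a) The vector $w=h+\frac{r^2}{2x_n}u_n$ is orthogonal to $x$, and $w^TNw=\beta r^2$. Since $r\ge|y_n-x_n|$,
$$
\|w\|^2=r^2\,\frac{4x_ny_n+r^2}{4x_n^2}\ge r^2\,\frac{(x_n+y_n)^2}{4x_n^2}\ge\frac{r^2}4 .
$$

(b) The reflection $I-2hh^T/r^2$ maps $y$ to $x$. It therefore maps a unit vector attaining $\nu(y)$ to a unit vector orthogonal to $x$. The triangle inequality for the seminorm $\|N^{1/2}\cdot\|$ gives $\sqrt{\nu(x)}\le\sqrt{\nu(y)}+2\sqrt\beta$. Squaring yields (b).

(c) Let $p=N^\dagger y$, $Q=y^Tp$ and $P=\|p\|^2$. Since $\Pi(N+\kappa I)y=N(\Pi y+\kappa p)$, the hypothesis gives $\|\Pi y+\kappa p\|>\Delta$. Equivalently,
$$
y_n^2<T:=2\kappa Q+\kappa^2P .
$$
In particular $p\ne0$ and $Q>0$. The vector $Qu_n-y_np$ is nonzero and orthogonal to $y$, so
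$$
\nu(y)\le\frac{y_n^2Q}{Q^2+y_n^2P}\le\frac{TQ}{Q^2+TP}\le\frac{2\kappa Q+\kappa^2P}{Q+2\kappa P}\le2\kappa.\qquad\square
$$

With $\mu$ as in (1.4) and the convention $\delta/0=\infty$, define
$$
\Omega(\delta)=\min\Big\{\frac\delta{t_\delta},\ \frac\delta\sigma,\ \frac\delta\mu+J(\delta)\Big\},\qquad
J(\delta)=\begin{cases}0,&\delta<d,\\ (\delta-d)/\alpha_n,&\delta\ge d,\ \alpha_n>0,\\ \infty,&\delta\ge d,\ \alpha_n\le0.\end{cases}
$$

**Theorem 3.5.** *For every instance of (1.1), every solution $x_*$ and every $\delta>0$,*
$$
\tfrac15\,\Omega(\delta)\le\omega(\delta)\le4\,\Omega(\delta).\tag{3.3}
$$
*In particular, if $\Delta\|E\|+\|e\|<d$, then every perturbed solution satisfies*
$$
\frac{\|\tilde x-x_*\|}{\Delta}\le\frac4\mu\Big(\|E\|+\frac{\|e\|}\Delta\Big)\le4\,s(x_*)\Big(\frac{\|E\|}{\|A_*\|}+\frac{\|e\|}{\|g\|}\Big).\tag{3.4}
$$

*Proof.* Write $h=\tilde x-x_*$, $r=\|h\|$ and $\hat g=g+e+E\tilde x$. Then
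$$
(A+\tilde\lambda I)\tilde x=-\hat g,\qquad\|\hat g-g\|\le\delta.\tag{3.5}
$$
By Lemma 3.3, the upper bound follows once we show $r\le4(\delta/\mu+J(\delta))$. We may assume $r>0$.

**Step 1: upper bound for $\delta<d$.** By Theorem 3.2(ii), both $\lambda_*$ and $\tilde\lambda$ exceed $\lambda_0$. Hence $\|x_*\|=\|\tilde x\|=\Delta$, $\sigma>0$ and $\hat\sigma:=\tilde\lambda+\alpha_n>0$. Take the inner product of
$$
g-\hat g=Nh+\hat\sigma\tilde x-\sigma x_*
$$
with $h$. With $\beta=h^TNh/r^2$, this gives
$$
4\beta+2\sigma+2\hat\sigma\le4\delta/r.\tag{3.6}
$$
It suffices to show that the left side is at least $\mu=\sigma+\nu(x_*)$.

This is clear if $\nu(x_*)=0$. Otherwise $\alpha_n$ is simple and $x_n\ne0$, and we orient $u_n$ so that $x_n>0$. If $\tilde x_n\ge0$, Lemma 3.4(a) gives the claim.

Suppose that $\tilde x_n<0$. Then $g_n=-\sigma x_n$ and $\hat g_n=-\hat\sigma\tilde x_n$ have opposite signs, so $|g_n|\le|g_n-\hat g_n|$. Consequently, both $\Pi g$ and $\Pi\hat g$ lie within distance $\delta$ of $g$. Since $\delta<d\le d_H$, neither belongs to $N\mathcal B$. Lemma 3.4(c), applied to each endpoint, gives
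$$
\nu(x_*)\le2\sigma,\qquad\nu(\tilde x)\le2\hat\sigma.
$$
By Lemma 3.4(b), we also have $\nu(x_*)\le4\hat\sigma+8\beta$. Averaging the two bounds on $\nu(x_*)$ yields $\mu\le2\sigma+2\hat\sigma+4\beta$, as required.

**Step 2: upper bound for $\delta\ge d$.** Only the case $\alpha_n>0$ needs proof. If $d=0$, Lemma 3.3 gives $r\le2\delta/\alpha_n=2J(\delta)$.

Let $0<d'<d$. By (3.5) and Theorem 1.1, $\tilde x$ solves the problem with data $(A,\hat g)$. Choose $g'$ on the segment $[g,\hat g]$ with $\|g'-g\|\le d'$ and $\|\hat g-g'\|\le\delta-d'$. Apply Step 1 to the change from $g$ to $g'$, and Lemma 3.3 to the change from $g'$ to $\hat g$. This gives
$$
r\le4d'/\mu+2(\delta-d')/\alpha_n.
$$
Letting $d'\uparrow d$ completes the upper bound.

For the lower bound we take $E=0$ and $\|e\|=\delta$. Put $j=\tilde\lambda-\lambda_*$. By Theorems 1.1 and 3.2,
$$
(A_*+jI)h=-e-jx_*,\qquad-\sigma\le j\le\sqrt2\,t_\delta.\tag{3.7}
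$$

**Step 3: a tangential perturbation.** Suppose $\|x_*\|=\Delta$, and let $w$ attain (1.4). Then $A_*w=\mu w+bx_*$ for some $b$. Replacing $w$ by $-w$ if necessary, assume $b\ge0$.

Take $e=-\delta w$. Feasibility gives $x_*^Th\le0$, so (3.7) yields
$$
(\mu+j)\,w^Th=\delta-b\,x_*^Th\ge\delta .
$$
Since $\mu+j\ge0$, it follows that
$$
\omega(\delta)\ge\frac{\delta}{\mu+\sqrt2\,t_\delta}.\tag{3.8}
$$

**Step 4: a perturbation along $u_n$.** We claim that, for every instance,
$$
\omega(\delta)\ge\min\Big\{\frac{\delta}{\sigma+\sqrt2\,t_\delta},\ J(\delta)\Big\}.\tag{3.9}
$$
We may assume $\delta\ge d$. Orient $u_n$ so that $x_n\ge0$, and take $e=\delta u_n$. Then
$$
(\sigma+j)(x_n-\tilde x_n)=\delta+jx_n,\qquad\text{equivalently}\qquad(\sigma+j)\tilde x_n=\sigma x_n-\delta.\tag{3.10}
$$
If $j\ge0$, (3.9) follows at once. Let $j<0$. Then $\lambda_*>\lambda_0$, so $\sigma>0$ and $\|x_*\|=\Delta$.

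Suppose first that $\alpha_n\le0$. Then $K(\lambda_0)\subset u_n^\perp$, so $\delta\ge d\ge|g_n|=\sigma x_n$.

- If $\sigma+j>0$, then (3.10) gives $-\tilde x_n\ge(\delta-\sigma x_n)/\sigma$.
- If $\sigma+j=0$, then $\delta=\sigma x_n$. Changing the sign of $\tilde x_n$ preserves optimality, so we may take $\tilde x_n\le0$.

In both cases $x_n-\tilde x_n\ge\delta/\sigma$, which proves (3.9).

Now suppose that $\alpha_n>0$. The function $j\mapsto(\delta+jx_n)/(\sigma+j)$ is monotone on $[-\lambda_*,0]$. Hence
$$
r\ge\min\Big\{\frac\delta\sigma,\ \frac{\delta-\lambda_*x_n}{\alpha_n}\Big\},
$$
and it remains to check that $\lambda_*x_n\le d$. Let $v=A^{-1}x_*$. For $y\in\mathcal B$,
$$
v^T(-g-Ay)=\Delta^2+\lambda_*x_*^Tv-x_*^Ty\ge\lambda_*x_*^Tv .
$$
Thus $d\ge\lambda_*x_*^Tv/\|v\|$. Multiplying the inequalities $x_*^Tv\ge x_n^2/\alpha_n$ and $x_*^Tv\ge\alpha_n\|v\|^2$ gives $x_*^Tv\ge x_n\|v\|$. This proves (3.9).

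**Step 5: combining the bounds.** We have
$$
\Omega(\delta)\le\min\Big\{\frac\delta{t_\delta},\frac\delta\mu\Big\}+\min\Big\{\frac\delta{t_\delta},\frac\delta\sigma,J(\delta)\Big\}.
$$
If $\|x_*\|=\Delta$, each summand is at most $(1+\sqrt2)\,\omega(\delta)$, by (3.8) and (3.9). Since $2+2\sqrt2<5$, the lower bound follows.

If $\|x_*\|<\Delta$, then $\lambda_*=d=0$ and $J(\delta)=\delta/\sigma$. So $\Omega(\delta)$ equals the second summand, and (3.9) suffices.

Finally, (3.4) follows from Step 1 and $\|g\|\le\Delta\|A_*\|$. $\square$

**Remark 3.1.** If $A$ is not positive definite, (3.3) says that, up to universal constants,
$$
\omega(\delta)\asymp\frac{\delta}{\max\{\mu,t_\delta\}}\quad(\delta<d),\qquad\qquad
\omega(\delta)\asymp\frac{\delta}{\max\{\sigma,t_\delta\}}\quad(\delta\ge d).
$$
Feng and Wu observed that a nearly hard instance can be well conditioned, since $\mu$ can be much larger than $\sigma$. Theorem 3.5 shows that the advantage of $\mu$ over $\sigma$ is available for $\delta<d$ and is lost from $\delta=d$ on.

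### 3.3. The case $\lambda_*=-\alpha_n$

Theorems 3.2 and 3.5 already cover worst-case perturbations of a hard instance. We now fix a direction $(E,e)$. Let $\lambda(\varepsilon)$ be the multiplier, and $x(\varepsilon)$ any solution, for the data $(A+\varepsilon E,\,g+\varepsilon e)$. Put
$$
\bar x=-A_*^\dagger g,\quad\tau=\sqrt{\Delta^2-\|\bar x\|^2},\quad q=\bar x^TA_*^\dagger\bar x>0,\quad H=U^TEU,\quad c=U^T(E\bar x+e).
$$
The solution set of (1.1) is $\{\bar x+Uz:z\in Z\}$. Here $Z$ is the sphere $\|z\|=\tau$ if $\lambda_*>0$, and the ball $\|z\|\le\tau$ if $\lambda_*=0$.

**Theorem 3.6.** *Suppose that (1.1) is in the hard case, and let $\varepsilon\downarrow0$.*

(i) *Let $\tau>0$, and let $\ell$ be the multiplier of the reduced problem $\min_{z\in Z}\{\frac12z^THz+c^Tz\}$. Then $\lambda(\varepsilon)=\lambda_*+\ell\varepsilon+o(\varepsilon)$. The distance from $x(\varepsilon)$ to the solution set is $O(\varepsilon)$. Every limit point of $x(\varepsilon)$ is $\bar x+Uz$ for a solution $z$ of the reduced problem.*

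(ii) *Let $\tau=0$ and $c\ne0$. Then*
$$
\lambda(\varepsilon)=\lambda_*+\Big(\frac{\|c\|^2}{2q}\Big)^{1/3}\varepsilon^{2/3}+o(\varepsilon^{2/3}),\qquad
x(\varepsilon)=\bar x-\Big(\frac{2q}{\|c\|^2}\Big)^{1/3}\varepsilon^{1/3}\,Uc+o(\varepsilon^{1/3}).
$$

(iii) *Let $\tau=0$ and $c=0$, and put $\ell_0=-\bar x^TA_*^\dagger(E\bar x+e)/q$. Let $\ell=\max\{\ell_0,-\lambda_{\min}(H)\}$ if $\lambda_*>0$, and $\ell=\max\{\ell_0,-\lambda_{\min}(H),0\}$ if $\lambda_*=0$. Then*
$$
\lambda(\varepsilon)=\lambda_*+\ell\varepsilon+o(\varepsilon),\qquad\|x(\varepsilon)-\bar x\|^2\le2q(\ell-\ell_0)\varepsilon+o(\varepsilon),
$$
*with equality in the last relation if $\lambda_*>0$ or $\ell>0$.*

*Proof.* Write $t=\lambda(\varepsilon)-\lambda_*$ and $x(\varepsilon)=\bar x+Uz+k$, with $U^Tk=0$. Applying $A_*^\dagger$ and $U^T$ to the optimality conditions gives
$$
k=-A_*^\dagger\big(t\,x(\varepsilon)+\varepsilon(Ex(\varepsilon)+e)\big),\tag{3.11}
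$$
$$
(tI+\varepsilon H)z=-\varepsilon(c+U^TEk),\qquad tI+\varepsilon H\succeq0.\tag{3.12}
$$
By (3.12) and Theorem 3.2, $-\varepsilon\|E\|\le t\le\sqrt2\,t_\delta$ with $\delta=O(\varepsilon)$. Thus $t\to0$ and $k=O(|t|+\varepsilon)$.

(i) Since $S\ge\tau^2$, we have $t_\delta\le\delta/\tau$. So $t$ and $k$ are $O(\varepsilon)$. It follows that $\|z\|^2\le\tau^2+O(\varepsilon)$, with equality when $\lambda(\varepsilon)>0$. This gives the distance estimate.

By (3.12), every limit point $(\ell',z')$ of $(t/\varepsilon,z)$ satisfies
$$
(H+\ell'I)z'=-c,\qquad H+\ell'I\succeq0,\qquad z'\in Z .
$$
If $\lambda_*=0$, it also satisfies $\ell'\ge0$ and $\ell'(\tau-\|z'\|)=0$. These are the global optimality conditions of the reduced problem. (For the sphere, apply Theorem 1.1 after subtracting a large multiple of $I$ from $H$.) The multiplier is unique by Lemma 3.1, so $t/\varepsilon\to\ell$.

Now let $\tau=0$. Then $\|z\|^2\le\Delta^2-\|\bar x+k\|^2\to0$, so $x(\varepsilon)\to\bar x$. With $\ell_0$ defined as in (iii), (3.11) gives
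$$
0\ge\|x(\varepsilon)\|^2-\Delta^2=\|z\|^2-2q(t-\ell_0\varepsilon)+o(|t|+\varepsilon),\tag{3.13}
$$
and the inequality is an equality whenever $\lambda(\varepsilon)>0$.

(ii) Since $z\to0$ and $c\ne0$, (3.12) forces $t/\varepsilon\to+\infty$. Hence $\lambda(\varepsilon)>0$ and $z=-(\varepsilon/t)(c+o(1))$. Substitution in (3.13) gives $2qt^3=\varepsilon^2\|c\|^2(1+o(1))$. Both expansions follow, because $k=O(\varepsilon^{2/3})$.

(iii) The inequalities in (3.12) and (3.13), together with $\lambda(\varepsilon)\ge0$, give $\liminf t/\varepsilon\ge\ell$.

Suppose that $t/\varepsilon\ge\ell+\eta$ along a sequence, for some $\eta>0$. Then eventually $\lambda(\varepsilon)>0$ and $tI+\varepsilon H\succeq\eta\varepsilon I$. By (3.12), $z=O(\|k\|)$, so (3.13) gives $t-\ell_0\varepsilon=o(|t|+\varepsilon)$. But $t-\ell_0\varepsilon\ge\eta\varepsilon$ implies $|t|+\varepsilon=O(t-\ell_0\varepsilon)$, a contradiction. Thus $t/\varepsilon\to\ell$, and (3.13) gives the remaining assertions. $\square$

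**Remark 3.2.** The selection of limit points by a reduced problem in (i) follows a general pattern in parametric optimization [2]. The exponent $1/3$ appears as a local upper bound for convex least squares in [10]. When $\tau=0$, (3.1) gives $S(t)\le2qt$, so Lemma 3.3 yields
$$
\omega(\delta)\le3(2q\delta)^{1/3}\qquad\text{for all }\delta>0.
$$
This bound is explicit and global, and it needs no convexity.

## 4. Examples

The quantities in Theorem 3.5 come from standard computations. The distance $d$ is obtained from one convex TRS, $\mu$ is an extreme eigenvalue of a projected matrix, and $t_\delta$ solves (3.2). The following examples, all worked analytically, test the sharpness of the results.

**Example 1 (the radius).** Let $A=\operatorname{diag}(-1+\gamma,-1)$, $g=(0,1)^T$ and $\Delta=1$. For $\gamma>0$, the radius of [6] is at most $\gamma/2$. In contrast, $d_H=1$, so $\rho\ge1/3$. For $\gamma=0$, (2.1) gives $F(a)=\max\{0,1-2a\}$. Hence $\rho=1/3$, and the lower bound in (2.4) is attained.

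**Example 2 (the factor 4 is optimal).** Let $A=\operatorname{diag}(0,-1)$ and $\Delta=1$, so that $K(\lambda_0)=[-1,1]\times\{0\}$. For small $\theta>0$ and $|\varphi|\le\theta$, put
$$
g_\varphi=-\big(1+\theta^3,\ (1+\theta^3)\tan\varphi-\sin\varphi\big)^T.
$$
The corresponding solution is $(\cos\varphi,\sin\varphi)^T$, with multiplier $(1+\theta^3)/\cos\varphi$.

Take $g=g_\theta$, $g+e=g_{-\theta/2}$ and $E=0$. Then $d\ge\theta^3$, and
$$
\delta=\|e\|=\tfrac9{16}\theta^3+O(\theta^4),\qquad\mu=\tfrac32\theta^2+O(\theta^3),\qquad\|\tilde x-x_*\|=\tfrac32\theta+O(\theta^3).
$$
So $\delta<d$ for small $\theta$, and $\mu\|\tilde x-x_*\|/\delta\to4$. Since also $\|A_*\|/\|g\|\to1$, the factor $4$ cannot be lowered in (3.3) or (3.4).

**Example 3 (the threshold $d$ is optimal).** Consider the instance of [6, Example 1]:
$$
A=\operatorname{diag}(1,-1+\gamma),\qquad g=(1,\gamma)^T,\qquad\Delta=\sqrt5/2,\qquad0<\gamma<1 .
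$$
Here $x_*=(-\frac12,-1)^T$, $\mu=(8+\gamma)/5$ and $d=\gamma$. By (3.4), $\omega(\delta)\le\frac52\delta$ for every $\delta<\gamma$.

At $\delta=\gamma$, the perturbation $E=0$, $e=(0,-\gamma)^T$ gives a solution with nonnegative second coordinate. Thus $\omega(\gamma)\ge1$. Letting $\gamma\to0$ shows that (3.4) fails at $\delta=d$, whatever universal constant replaces $4$.

**Example 4 (the multiplier behaves differently).** Let $A=\operatorname{diag}(0,-1)$, $g=-(1+\gamma,0)^T$ and $\Delta=1$, with $0<\gamma<1$. Then $\lambda_*=1+\gamma$ and $d=\gamma$, and the condition number $s(\lambda_*)$ of [6] equals $1$.

Take $E=0$ and $e=(0,\gamma^{3/2})^T$, so that $\delta=\gamma^{3/2}<d$. At $\lambda=\lambda_*+\gamma/4$,
$$
\|(A+\lambda I)^{-1}(g+e)\|^2\ge1-\tfrac12\gamma+\tfrac{16}{25}\gamma>1 .
$$
Hence $\tilde\lambda-\lambda_*>\delta^{2/3}/4$. So no universal multiple of the first-order bound for the multiplier is valid throughout $\delta<d$, and a nonlinear description such as Theorem 3.2 is needed.

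## 5. Conclusion

We have determined the exact radius of the easy case and, up to universal constants, the worst-case change of the TRS solution for every instance and perturbation size. Below the threshold $d$, the extreme multipliers are known exactly, and the first-order bound of Feng and Wu for the solution holds without remainder after multiplication by the optimal factor $4$. We have also obtained leading-order expansions in the hard case.

Some refinements remain open. We do not claim that the constant $1/5$ in (3.3) is optimal. When $\alpha_n<0$ and $\delta\ge d>0$, the smallest perturbed multiplier is only enclosed in an interval. For a simple smallest eigenvalue, evaluating $F(a)$ requires a search over two scalars, and a closed formula would be useful.
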